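# Dimension-free Sparse Measure Recovery: Sharp Lower Bounds for the Energy Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daneshmand and Bach recover $n$ equal point masses on the line by gradient descent on the energy distance $E$. Their analysis relies on sorting, and we ask how much of it survives in $\mathbb R^d$. We prove that any two $n$-point configurations can be matched so that every pair is within distance $Cn^2E$. The constant $C$ is universal, and no separation or boundedness is assumed. More generally, we determine the optimal bound on the $j$-th largest matching error, up to a universal factor, for all $j$, $n$ and $d$. As a consequence, for $\ell$-separated targets in any dimension $d\ge2$, the largest energy level below which gradient descent always succeeds is of order $\ell/n^2$. We also obtain dimension-free recovery of the weights of zero-one neural networks from the population loss.

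## 1 Introduction

### 1.1 The energy distance

The energy distance between probability measures $\nu$ and $\mu$ on $\mathbb R^d$ is
$$E=-\iint\|x-y\|\,d(\nu-\mu)(x)\,d(\nu-\mu)(y).$$
It is nonnegative and vanishes only when $\nu=\mu$ [Székely, 2003]. Daneshmand and Bach [2022] use it as an objective for super-resolution. They also identify it with the population loss of a network with zero-one activations and two-dimensional inputs. On the line, they prove that particle gradient descent brings every particle to its own target.

Later work extends the optimization theory to displacement convex objectives [Daneshmand et al., 2023] and studies gradient flows in higher dimensions [Boufadène and Vialard, 2023; Rosenzweig et al., 2026]. For recovery, one must also know what a small value of $E$ says about the individual particles.

### 1.2 Sparse measure recovery

Let
$$\nu=\frac1n\sum_{i=1}^n\delta_{v_i},\qquad \mu=\frac1n\sum_{i=1}^n\delta_{w_i},\qquad v_i,w_i\in\mathbb R^d,$$
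where points may coincide. A permutation $\sigma$ produces the $n$ errors $\|v_i-w_{\sigma(i)}\|$. We write $W^{(j)}$ for the minimum, over $\sigma$, of the $j$-th largest error. Then $W:=W^{(1)}$ is the Wasserstein-$\infty$, or bottleneck, distance. It is the Lyapunov function of Daneshmand and Bach.

On the line, let $D(x)$ be the number of $v_i\le x$ minus the number of $w_i\le x$. Since $D$ takes integer values, sorted points obey
$$n^2E=2\int D^2\ \ge\ 2\int|D|=2\sum_i|v_i-w_i|\ \ge\ 2W. \tag{1}$$

The closest results that we know in higher dimensions lose much more.

- For general measures in the unit ball, Hertrich et al. [2024] bound the Wasserstein-1 distance by $C_dE^{1/(2d+2)}$.
- For $n$-point measures, one can pass through one-dimensional projections. The known comparisons with the sliced Wasserstein distance lose a factor of order $n^2$, up to logarithms [Carrière et al., 2017; Dym et al., 2025].
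- The eigenvalue bound of Ball [1992] gives $n^2E\ge cn\ell/\sqrt d$ when all $2n$ points are $\ell$-separated. This hypothesis fails as soon as one particle approaches a target.

### 1.3 Main results

Throughout, $\log$ has base two, and $c,C$ denote positive universal constants.

**Theorem 1** (An informal statement of Theorems 2 and 5). *In every dimension, $W\le Cn^2E$. More generally, the largest possible value of $W^{(j)}/(n^2E)$ is of order*
$$\frac{\sqrt{\min\{d,\log 2j\}}}{j}.$$

Thus the bound on the worst error in (1) extends to all dimensions, while the bound on the total error does not. We give two applications.

First, suppose the targets are $\ell$-separated. In every dimension, particle gradient descent converges at the one-dimensional rate, up to a factor two, from every initialization with $n^2E\le c\ell$. For $d\ge2$, it can fail from an initialization with $n^2E\le 2\ell$.

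Second, consider a zero-one teacher network whose weights are not nearly antipodal. Any student with loss $L$ has all its weights within $O(n^2L)$ of the teacher's, in every input dimension.

### 1.4 Limitations and discussions

Our constants are large, and we have not optimized them. Equal weights are essential: moving an arbitrarily small mass between two atoms changes the Wasserstein-$\infty$ distance by a fixed amount.

The failure of gradient descent uses a symmetric initialization. It rules out a guarantee for all initializations, which is the form of the one-dimensional result, but it says nothing about random ones. For networks, we prove a recovery bound for the population loss and do not analyze training.

For the sum of the errors, our upper and lower bounds differ by a factor $\log 2n$. We could not remove this factor, even in the plane.

### 1.5 Outline

- Section 2 states the lower bound on $E$ and explains what replaces sorting.
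- Sections 3 and 4 apply it to gradient descent and to neural networks.
- Section 5 gives the examples that prove optimality.

All proofs are in the Appendix.

## 2 A dimension-free lower bound for the energy distance

**Theorem 2.** *For all $d\ge1$, all $1\le j\le n$ and all points $v_i,w_i\in\mathbb R^d$,*
$$W^{(j)}\le C\,\frac{\sqrt{\min\{d,\log 2j\}}}{j}\;n^2E. \tag{2}$$
*For every $p>1$, there is a constant $C_p$ depending only on $p$ such that*
$$\min_\sigma\Big(\sum_i\|v_i-w_{\sigma(i)}\|^p\Big)^{1/p}\le C_p\,n^2E. \tag{3}$$
*For $p=1$, inequality (3) holds with $C\log(2n)\sqrt{\min\{d,\log2n\}}$ in place of $C_p$.*

The proof matches points greedily inside nested random partitions, from fine to coarse. This is a standard way to approximate transport costs [Charikar, 2002; Indyk and Thaper, 2003]. Its analysis here has two steps.

The first step generalizes (1). The imbalance of a cell is an integer, so its absolute value is at most its square. The expected sum of these squares is bounded by a multiple of the energy distance. Hence few particles survive to the coarse levels, and with good probability none survives the coarsest one.

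The second step shows that the matched pairs are short. A union bound over all pairs would cost a factor $\sqrt{\log n}$. We would like to take the union over the survivors only, but they depend on the very partition that matches them. We weaken this dependence by including, at the finer levels, a growing number of independent copies of each coarse partition. The survivors at a fine level depend on these copies symmetrically. Conditionally on those survivors, the copies used at the coarse level are therefore a uniform sample.

## 3 Beyond the line: Particle gradient descent

Daneshmand and Bach study the iteration
$$v_i^{(k+1)}=v_i^{(k)}-\gamma\,\frac{\nabla_{v_i}E}{\|\nabla_{v_i}E\|},\tag{GD}$$
with all gradients evaluated at the $k$-th iterate. We use the convention $0/\|0\|=0$, both here and when differentiating the norm. On the line, they prove that GD reaches accuracy $\gamma$ in about $W/\gamma$ steps from any distinct particles. The next theorem determines the energy range in which such a guarantee holds in higher dimensions.

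**Theorem 3.** *Suppose that $\|w_a-w_b\|\ge\ell$ for $a\ne b$.*

*(a) Assume that the initialization has $n^2E\le c\ell$ and bottleneck distance $W$, and let $\gamma\le\ell/(36n)$. In every dimension, there is a permutation $\sigma$ such that*
$$\max_i\|v_i^{(k)}-w_{\sigma(i)}\|\le\tfrac32\gamma\qquad\text{for all }k\ge 2W/\gamma .$$

*(b) For all $d,n\ge2$, there are such targets and distinct initial particles with $n^2E\le2\ell$ for which every iterate has bottleneck distance at least $\ell/2$, for every stepsize.*

The hypothesis of (a) involves only the value of the objective. It can be checked without knowing which particle belongs to which target.

## 4 Recovery for zero-one neural networks

Let $v_i,w_i$ be unit vectors in $\mathbb R^d$ with $d\ge2$, and let $\varphi(a)=\mathbf 1\{a>0\}$. For $x$ uniform on the unit sphere, the population loss is
$$L=\mathbb E_x\Big(\frac1n\sum_i\varphi(x^\top v_i)-\frac1n\sum_i\varphi(x^\top w_i)\Big)^2 .$$
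Daneshmand and Bach treat $d=2$ with weights on a half circle, and they list the dimension as a limitation. Identification bounds for networks commonly require separated teacher weights; see Xu et al. [2021] for ReLU activations. Here the teacher weights may cluster or coincide, and the student is arbitrary.

**Theorem 4.** *Suppose that $\|w_a+w_b\|\ge2\alpha>0$ for all $a,b$. Then, for $1\le j\le n$,*
$$W^{(j)}\le\frac C\alpha\,\frac{\sqrt{\min\{d,\log2j\}}}{j}\;n^2L .$$
*For $\alpha=1/2$, this is optimal up to a universal factor for all $j,n,d$. Moreover, for $d\ge3$, $n\ge2$ and $0\le\alpha\le1/2$, there are networks with all weights in the cap $\{u:u_3\ge\alpha\}$ such that $W\ge1$ and $n^2L\le2\alpha$.*

Weights in this cap satisfy the hypothesis, so the factor $1/\alpha$ is necessary in the bound on $W$. At $\alpha=0$ the loss vanishes although the weights differ. The half-circle assumption therefore extends to caps smaller than a hemisphere, but not to the hemisphere itself.

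## 5 Matching examples

Moving one point shows that $W\le Cn^2E$ is optimal. For larger $j$, the extremal examples are built from two cosets of a binary code.

**Theorem 5.** *For all $d\ge1$ and $1\le j\le n$, there are configurations with $2/5$-separated targets such that*
$$W^{(j)}\ge\frac25\qquad\text{and}\qquad n^2E\le\frac{Cj}{\sqrt{\min\{d,\log2j\}}}.$$

The case $j=n$ shows that (3) has no universal constant at $p=1$.

One might prefer a differentiable objective for optimization. For $0<q<2$, let $E_q$ be the energy distance with $\|x-y\|^q$ in place of $\|x-y\|$. The exponent $q=1$ is the largest for which our bottleneck bound holds.

**Proposition 6.** *If $0<q\le1$, then $W^q\le C_q\,n^2E_q$ in every dimension. If $1<q<2$, then for every $n\ge3$ there are planar configurations with*
$$W\ge1\qquad\text{and}\qquad n^2E_q\le C_q\,n^{-(q-1)(2-q)/2}.$$

## 6 Conclusion

For equal point masses, the energy distance certifies the recovery of every atom, with a constant independent of the dimension and of the geometry of the target. This identifies the order of the energy level up to which the one-dimensional guarantee for gradient descent extends. It remains open whether, in each fixed dimension, the total matching error is also at most a constant times $n^2E$.

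## A Random partitions

For a compactly supported signed measure $\rho$ of total mass zero, put
$$\mathcal E(\rho)=-\iint\|x-y\|\,d\rho(x)\,d\rho(y).$$
Unless stated otherwise, $\rho=\sum_i\delta_{v_i}-\sum_i\delta_{w_i}$ and $\mathcal E=\mathcal E(\rho)=n^2E$.

### A.1 Partitions that separate distant points

Write $x\sim y$ when $x$ and $y$ lie in the same cell of a partition. A random partition of $\mathbb R^d$ has *rate* $t$ if $\mathbb P(x\sim y)$ depends only on $\|x-y\|$ and is at least $1-t\|x-y\|$. Rates add under the common refinement of independent partitions.

The next construction is correlated sampling [Broder, 1997; Kleinberg and Tardos, 2002]. For uniform densities on balls, it is the partition of Charikar et al. [1998].

**Lemma 7.** *For every $t>0$ and integer $k\ge1$, there is a partition of rate $t$ such that*
$$\mathbb P(x\sim y)\le2^{-k}\qquad\text{whenever}\qquad\|x-y\|\ge\frac{4\sqrt{\min\{d,k\}}}{t}.$$

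*Proof.* Let $f$ be a radial probability density, and let $U_x=\{(z,h):0<h<f(z-x)\}$. Draw a unit-intensity Poisson process of triples $(z,h,s)$ in $\mathbb R^d\times(0,\infty)^2$. Label $x$ by the triple with $(z,h)\in U_x$ and smallest $s$. The cells are the sets of points with equal labels.

We have $x\sim y$ exactly when the first triple over $U_x\cup U_y$ lies over $U_x\cap U_y$. Let $\delta$ be the total variation distance between $f(\cdot-x)$ and $f(\cdot-y)$, which depends only on $r=\|x-y\|$. Then
$$1-2\delta\le\mathbb P(x\sim y)=\frac{1-\delta}{1+\delta}\le1-\delta .$$

If $k\le d$, take $f$ Gaussian with covariance $t^{-2}I$. For a standard normal variable $g$, we have $\delta=\mathbb P(|g|\le tr/2)\le tr/2$ and $1-\delta\le e^{-t^2r^2/8}$. Both claims follow.

If $k>d$, take $f$ uniform on a ball of radius $R=2\sqrt d/t$. Let $V_d$ be the volume of the unit ball. Integrating along lines parallel to $x-y$ gives
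$$\delta\le\frac rR\,\frac{V_{d-1}}{V_d}\le\frac{r\sqrt d}R=\frac{tr}2 .$$
Finally, $\delta=1$ when $r\ge2R$. ∎

### A.2 The imbalance of a partition

Let $\lambda$ be uniform on $[1,2]$ and independent of all partitions. We always apply partitions to the dilated particles $\lambda v_i,\lambda w_i$. Averaging over dilations is a device from discrepancy theory [Beck and Chen, 1987].

The *imbalance* of a cell is its number of $v$-particles minus its number of $w$-particles. Let $Z$ be the sum of the absolute imbalances of all cells.

**Lemma 8.** *For a partition of rate $t$, we have $\mathbb EZ\le20\,t\,\mathcal E$.*

*Proof.* The function $\kappa(x-y)=\mathbb P(x\sim y)$ is positive definite, radial, and continuous at zero. By Bochner's theorem, it is the characteristic function of a rotation-invariant random vector $\xi$, which we take independent of $\lambda$.

Let $\widehat\rho(\xi)=\int e^{\mathrm i\xi^\top x}d\rho(x)$. Put $S(a)=\mathbb E_\omega|\widehat\rho(a\omega)|^2$, with $\omega$ uniform on the unit sphere. The imbalances are integers, so $Z$ is at most the sum of their squares. Hence
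$$\mathbb EZ\le\mathbb E_\lambda\iint\kappa(\lambda(x-y))\,d\rho\,d\rho=\mathbb E\,S(\lambda\|\xi\|).$$

For a standard Gaussian vector $g$ and $b>0$,
$$\mathbb E\big[1-e^{-\|\xi\|^2/(2b^2)}\big]=\mathbb E[1-\kappa(g/b)]\le\frac{t\sqrt d}b .$$
Since $1-e^{-1/2}>1/3$, this gives $\mathbb P(\|\xi\|\ge b)\le3t\sqrt d/b$. The density of $\lambda\|\xi\|$ at $a>0$ is therefore at most
$$\frac2a\,\mathbb P\big(\|\xi\|\ge a/2\big)\le\frac{12\,t\sqrt d}{a^2}.$$
An atom at zero contributes nothing, because $S(0)=0$.

As $\rho$ has mass zero, $S(a)=-\iint\mathbb E_\omega[1-\cos(a\,\omega^\top(x-y))]\,d\rho\,d\rho$. The identity $\int_0^\infty(1-\cos as)\,a^{-2}da=\pi|s|/2$ now yields
$$\int_0^\infty\frac{S(a)}{a^2}\,da=\frac\pi2\,\mathbb E|\omega_1|\;\mathcal E\le\frac{\pi\,\mathcal E}{2\sqrt d}.$$
The factors $\sqrt d$ cancel, and $\mathbb EZ\le6\pi t\,\mathcal E$. ∎

### A.3 Sampling without replacement

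**Lemma 9.** *Consider $N$ zero-one functions on a finite population. Draw a uniform sample of size $m$ without replacement. Let $\Delta_a$ be the sample mean of the $a$-th function minus its population mean. Then*
$$\mathbb E\max\{0,\Delta_1,\dots,\Delta_N\}\le\sqrt{\frac{\ln(N+1)}{2m}}.$$

*Proof.* By Hoeffding [1963, Theorem 4], the expectation of a continuous convex function of the sample sum is no larger than under sampling with replacement. Thus $\mathbb Ee^{s\Delta_a}\le e^{s^2/(8m)}$ for $s>0$. By Jensen's inequality, the expected maximum is at most $\ln(N+1)/s+s/(8m)$. Optimize over $s$. ∎

### A.4 Proof of Theorem 2

First match and remove coinciding pairs $v_a=w_b$ until none is left. This does not change $\rho$. We may assume that some particles remain, so that $\mathcal E>0$.

**The partitions.** Let $k_0\ge1$ be a universal integer, to be fixed below, and set $t=2^{-k_0}/(16000\,\mathcal E)$. For each $k\ge k_0$, draw partitions $P_{k,1},P_{k,2},\dots$ from Lemma 7 with parameters $(2^kt,k)$. We say that they have *type* $k$. All partitions are independent, and we use one common dilation $\lambda$. Define the decreasing sequence
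$$R_k=\frac{4\sqrt{\min\{d,k\}}}{2^kt}=64000\cdot2^{k_0-k}\sqrt{\min\{d,k\}}\;\mathcal E. \tag{4}$$
Given $\lambda\ge1$, two particles at original distance greater than $R_k$ share a cell of a type-$k$ partition with probability at most $2^{-k}$.

For $i\ge k$, put $m(i,k)=56\cdot2^{\lfloor(i-k)/2\rfloor}$. For each *level* $i\ge k_0$, let $Q_i$ be the common refinement of
$$P_{k,s},\qquad k_0\le k\le i,\quad1\le s\le m(i,k).$$
Then $Q_{i+1}$ refines $Q_i$, and $Q_i$ has rate $\sum_k m(i,k)2^kt\le200\cdot2^it$. By Lemma 8, its total imbalance $Z_i$ satisfies
$$\mathbb EZ_i\le\tfrac14\,2^{\,i-k_0}. \tag{5}$$

**The matching.** Since $R_k\to0$, almost surely some $Q_i$ separates every $v$-particle from every $w$-particle. Start at such a level and descend to $k_0$. At level $i$, inside each cell of $Q_i$, pair unmatched $v$-particles with unmatched $w$-particles in order of their indices, until one kind runs out.

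Let $X_i$ be the set of particles still unmatched after level $i$. At and above the starting level, it contains all particles. Every pair formed at a level $\ge i$ lies inside a cell of $Q_i$. Therefore
$$|X_i|=Z_i,\qquad X_i\subseteq X_{i+1},\qquad X_i\text{ is determined by }\lambda,Q_i,Q_{i+1},\dots \tag{6}$$

**Distant survivors rarely share a cell.** Fix $k\ge k_0$. Call a pair $(v_a,w_b)$ *far* if $\|v_a-w_b\|>R_k$. For $i\ge k$, let $f_i(a,b)$ be the fraction of the first $m(i,k)$ partitions of type $k$ in which the pair shares a cell. Put
$$F_i=\max\{f_i(a,b):(v_a,w_b)\text{ is a far pair contained in }X_{i+1}\},$$
with $F_i=0$ if there is no such pair.

From now on, regard each partition as a partition of the finite set of particles. Let $\mathcal G_i$ be the $\sigma$-field generated by:

- $\lambda$ and all partitions of types other than $k$;
- the unordered multiset $\{P_{k,s}:s\le m(i,k)\}$;
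- the partitions $P_{k,s}$ with $s>m(i,k)$.

It determines $Q_i,Q_{i+1},\dots$, and hence $X_i$, $f_i$ and $F_i$. Given $\lambda$, the type-$k$ partitions are i.i.d. Thus, given $\mathcal G_i$, the first $m(i,k)$ of them are in uniformly random order.

Condition on $\mathcal G_{i+1}$. The set $X_{i+1}$ is then fixed and contains at most $Z_{i+1}^2$ far pairs. For each of them, $f_i$ is the mean of a sample of size $m(i,k)$ drawn without replacement. Its population mean is $f_{i+1}$, which is at most $F_{i+1}$ by (6). Lemma 9 gives
$$\mathbb E[F_i\mid\mathcal G_{i+1}]\le F_{i+1}+\sqrt{\frac{\ln(1+Z_{i+1})}{m(i,k)}} .$$
For $i\ge2k$ we have $m(i,k)\ge2^{i/4}$. By Jensen's inequality and (5),
$$\mathbb EF_i\le\mathbb EF_{i+1}+\sqrt i\;2^{-i/8}\qquad(i\ge2k).$$
There are finitely many pairs, so the law of large numbers gives $\limsup_{i\to\infty}\mathbb EF_i\le2^{-k}$. Summing over $i\ge2k$, we obtain
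$$\mathbb EF_{2k}\le C_1\sqrt k\;2^{-k/4}, \tag{7}$$
where $C_1$ is universal and does not depend on $k_0$.

**Matched pairs are short.** A far pair matched at level $k$ lies in $X_{k+1}\subseteq X_{2k}$. It also shares a cell in each of $P_{k,1},\dots,P_{k,56}$. Given $\mathcal G_{2k}$, these 56 partitions are a uniform sample without replacement. So each far pair in $X_{2k}$ shares a cell in all of them with probability at most $F_{2k}^{56}$. By (5), (7) and Markov's inequality,
$$\begin{aligned}
\mathbb P(\text{a far pair is matched at level }k)
&\le\mathbb P(Z_{2k}>2^{3k})+\mathbb P(F_{2k}>2^{-k/8})+2^{6k}2^{-7k}\\
&\le2^{1-k}+C_1\sqrt k\;2^{-k/8}.
\end{aligned}$$
Fix $k_0$ so that these bounds sum to at most $1/4$ over $k\ge k_0$. By (5), we also have $\mathbb P(Z_{k_0}>0)\le1/4$.

Hence there is an event $\Omega$ of probability at least $1/2$ on which all particles are matched and, for every $k$, each pair matched at level $k$ has length at most $R_k$. In particular,
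$$W\le R_{k_0}\le C\mathcal E. \tag{8}$$

**The remaining bounds.** Let $N_k$ be the number of matched pairs longer than $R_k$. On $\Omega$, these pairs are formed below level $k$, so $N_k\le Z_k/2$. Thus
$$\mathbb E[N_k\mid\Omega]\le\tfrac14\,2^{k-k_0}.$$
For $k=k_0+\lfloor\log j\rfloor$, some outcome in $\Omega$ has $N_k<j$. Then $W^{(j)}\le R_k$. Since $k\le k_0\log2j$, inequality (2) follows from (4).

On $\Omega$, the sum of the $p$-th powers of the lengths is at most $\sum_{k\ge k_0}R_k^pN_{k+1}$. Its conditional expectation is at most
$$(C\mathcal E)^p\sum_{k\ge k_0}k^{p/2}\,2^{(1-p)(k-k_0)},$$
and the series converges for $p>1$. This proves (3).

For $p=1$, let $K=k_0+\lceil\log n\rceil$. The total length is at most $nR_K+\sum_{k_0\le k<K}R_kN_{k+1}$. Each of these $1+\lceil\log n\rceil$ terms has conditional expectation at most $C\sqrt{\min\{d,\log2n\}}\,\mathcal E$. ∎

## B Particle gradient descent

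By scaling, we take $\ell=1$ in this section.

### B.1 The total error for separated targets

**Lemma 10.** *Suppose that the targets are $1$-separated, that $r_i:=\|v_i-w_i\|\le1/4$ for all $i$, and that $\mathcal E\le1/72$. Then $s:=\sum_ir_i\le3\mathcal E$.*

*Proof.* Let $K_b(x)=e^{-\|x\|^2/b^2}$. These kernels are positive definite, and $\int_0^\infty(1-K_b(x))\,db=\sqrt\pi\,\|x\|$. Hence, for $0<B\le1/4$,
$$\sqrt\pi\,\mathcal E\ge\int_0^B\!\!\iint K_b(x-y)\,d\rho\,d\rho\;db .$$
Expand $\rho=\sum_i(\delta_{v_i}-\delta_{w_i})$. The $i$-th diagonal term is
$$2\int_0^B\big(1-e^{-r_i^2/b^2}\big)\,db\ge\min\{r_i,B\}\ge4Br_i .$$

Distinct segments $[v_i,w_i]$ are at distance at least $1/2$. For $\|x\|\ge1/2$ and $y=\|x\|^2/b^2$,
$$\|\nabla^2K_b(x)\|\le\frac{(2y+4y^2)e^{-y}}{\|x\|^2}\le\frac7{y\|x\|^2}\le112\,b^2 .$$
Integrating along the two segments and over $b$, the $(i,i')$ cross term is at most $40B^3r_ir_{i'}$ in absolute value. Therefore
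$$\sqrt\pi\,\mathcal E\ge4Bs-40B^3s^2 .$$

If $s>2/5$, take $B=(40s)^{-1/2}$. This gives $\sqrt\pi\,\mathcal E\ge3\sqrt{s/40}>3/10$, a contradiction. So $s\le2/5$, and $B=1/4$ gives $\sqrt\pi\,\mathcal E\ge3s/4$. ∎

### B.2 Proof of Theorem 3

**(a)** Choose $c\le1/72$ so small that Theorem 2 gives $W\le1/4$. Relabel the targets according to a bottleneck matching. By Lemma 10, initially $s\le1/24$.

Write $u(x)=x/\|x\|$, and recall that $\|u(x)-u(y)\|\le2\|x-y\|/\|x\|$. Consider any configuration with $s\le1/12$. We have
$$\frac{n^2}2\nabla_{v_i}E=u(v_i-w_i)+e_i,\qquad e_i=\sum_{a\ne i}\big(u(v_i-w_a)-u(v_i-v_a)\big).$$
Since $\|v_i-w_a\|\ge3/4$ for $a\neq i$, it follows that $\|e_i\|\le3s\le1/4$. If $r_i>0$, the normalized gradient is thus within $1/2$ of $u(v_i-w_i)$. After one step, the $i$-th error is at most
$$|r_i-\gamma|+\gamma/2\le\max\{r_i-\gamma/2,\ 3\gamma/2\}.$$
The same bound holds when $r_i=0$, because a step has length at most $\gamma$.

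By induction,
$$r_i^{(k)}\le\max\{r_i^{(0)}-k\gamma/2,\ 3\gamma/2\}.$$
Indeed, this bound implies $s^{(k)}\le1/24+3n\gamma/2\le1/12$, so the one-step estimate applies again. The claim follows.

**(b)** In the first two coordinates, take $w_{1},w_2=(\pm1/2,0)$ and $v_1,v_2=(0,\pm1/2)$. For $i\ge3$, take $v_i=w_i=(0,i)$. All other coordinates are zero. Then $\mathcal E=4\sqrt2-4<2$.

The target is symmetric about the hyperplane $\{x_1=0\}$. While all particles lie in this hyperplane, all gradients have first coordinate zero. The particles therefore never leave it, and they stay at distance at least $1/2$ from $w_1$. ∎

## C Neural networks

### C.1 Proof of Theorem 4

**Comparison of the kernels.** Two hemispheres with unit poles $u,u'$ overlap in a fraction $\frac14+\frac1{2\pi}\arcsin(u^\top u')$ of the sphere. Hence
$$2\pi n^2L=\iint\arcsin(u^\top u')\,d\rho\,d\rho=-\iint\arccos(u^\top u')\,d\rho\,d\rho. \tag{9}$$
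The sequence $\beta_m=4^{-m}\binom{2m}m$ is decreasing. On $[-1,1]$, we have the absolutely convergent expansions
$$\arcsin s=\sum_{k\text{ odd}}\frac{\beta_{(k-1)/2}}k\,s^k,\qquad1-\sqrt{1-s}=\sum_{k\ge1}\frac{\beta_{k-1}}{2k}\,s^k .$$

Put $T_k=\iint(u^\top u')^k\,d\rho\,d\rho=\|\int u^{\otimes k}d\rho\|^2\ge0$. Let $\widetilde\rho$ be $\rho$ minus its image under $u\mapsto-u$. The corresponding quantity for $\widetilde\rho$ is $4T_k$ for odd $k$ and zero for even $k$. Since $\|u-u'\|=\sqrt2\sqrt{1-u^\top u'}$,
$$\mathcal E(\widetilde\rho)=2\sqrt2\sum_{k\text{ odd}}\frac{\beta_{k-1}}k\,T_k\le4\sqrt2\,\pi\,n^2L. \tag{10}$$

**The matching.** Apply Theorem 2 to the two lists
$$(v_1,\dots,v_n,-w_1,\dots,-w_n)\qquad\text{and}\qquad(w_1,\dots,w_n,-v_1,\dots,-v_n),$$
whose signed counting measure is $\widetilde\rho$. Keep the matched pairs of the form $(v_a,w_b)$.

Every remaining $w_b$ was matched to some $-w_a$, at distance at least $2\alpha$. Match it instead to any remaining student weight, at distance at most $2$. The error attached to each $w_b$ grows by a factor of at most $1/\alpha$. The bound now follows from (2) and (10).

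**Optimality.** Take the example of Theorem 5 in $\mathbb R^{d-1}$, and map each point $x$ to $(\eta x,\sqrt{1-\eta^2\|x\|^2})$. As $\eta\to0$, both distances and angles equal $\eta\|x-y\|+o(\eta)$. The hypothesis holds with $\alpha=1/2$ for small $\eta$. By (9), $2\pi n^2L=\eta\,\mathcal E+o(\eta)$, which proves optimality in $j,n,d$.

For the last assertion, let $e_1,e_2,e_3$ be standard basis vectors and take
$$w_1,w_2=\alpha e_3\pm\sqrt{1-\alpha^2}\,e_1,\qquad v_1,v_2=\alpha e_3\pm\sqrt{1-\alpha^2}\,e_2 .$$
Set all other weights equal to $e_3$. Then $v_1$ is at distance at least $1$ from every teacher weight. By (9),
$$2\pi n^2L=8\big(\arcsin\alpha-\arcsin\alpha^2\big)\le4\pi\alpha .\qquad∎$$

## D Matching examples

### D.1 Two cosets of a code

The following is a Gilbert–Varshamov argument, applied both to a code and to a coset of its dual.

**Lemma 11.** *For $m\ge4$, there are two sets of $N=2^{m-1}$ points in $\mathbb R^{2m}$ such that all $2N$ points are $2/5$-separated and $\mathcal E\le200N/\sqrt{2m}$.*

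*Proof.* Put $h=2m$, and identify $\mathbb F_2^h$ with the cube $\{0,2/\sqrt h\}^h$. Write $|x|$ for the Hamming weight. The distance between $x$ and $y$ has a Walsh expansion
$$2\sqrt{|x+y|/h}=\sum_{S\ne0}c_S\big(1-(-1)^{S\cdot(x+y)}\big).$$
For any measure $\rho$ of mass zero on the cube,
$$\mathcal E(\rho)=\sum_{S\ne0}c_S\,\widehat\rho(S)^2,\qquad\widehat\rho(S)=\int(-1)^{S\cdot x}d\rho(x).$$
Taking $\rho$ to be a character shows that $c_S\ge0$. Averaging the expansion over the $h$ neighbors of a vertex gives $\sum_Sc_S|S|=\sqrt h$.

Call a vector *light* if its weight is at most $h/25$. The sum of $c_S$ over non-light $S$ is at most $25/\sqrt h$. The binary entropy of $1/25$ is less than $1/4$, so there are at most $2^{m/2}$ light vectors.

Let $G$ be a uniformly random binary $h\times m$ matrix, and put
$$\rho=\sum_{z\in\mathbb F_2^m}(-1)^{z_1}\delta_{Gz}.$$
Then $\widehat\rho(S)=2^m\,\mathbf 1\{G^\top S=e_1\}$. For $S\ne0$, this indicator has mean $2^{-m}$. Each of the following events has probability at most $1/4$.

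1. Some $z\ne0$ has $Gz$ light. The union bound gives $2^m2^{m/2}2^{-2m}=2^{-m/2}$.
2. Some light $S$ has $G^\top S=e_1$. The union bound gives $2^{m/2}2^{-m}=2^{-m/2}$.
3. The non-light $S$ contribute more than $100\cdot2^m/\sqrt h$ to $\mathcal E(\rho)$. Their expected contribution is at most $25\cdot2^m/\sqrt h$.

Choose $G$ outside these events. Distinct $z$ then give points at distance greater than $2/5$, and $\mathcal E(\rho)\le200N/\sqrt h$. ∎

### D.2 Proof of Theorem 5

For a unit vector $e$ and bounded $x$, we have $\|Te+x\|=T+e^\top x+O(1/T)$. So if finitely many blocks of mass zero are translated far apart, their total energy tends to the sum of their energies. A *dipole*, meaning one $v$-particle and one $w$-particle at distance $1$, has energy $2$.

Let $m=\lfloor\frac12\min\{d,\log j\}\rfloor$. If $m<4$, then $\min\{d,\log2j\}<9$, and we use $j$ distant dipoles.

Otherwise $N=2^{m-1}\le\sqrt j$. Use $\lfloor j/N\rfloor$ distant copies of the block in Lemma 11, and add fewer than $N$ distant dipoles to reach exactly $j$ particles of each kind. The energy is at most
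$$\frac{200j}{\sqrt{2m}}+2\sqrt j+1\le\frac{Cj}{\sqrt{\min\{d,\log2j\}}}.$$

In both cases, add $n-j$ distant coinciding pairs $v_i=w_i$, which do not change the energy. Each of the first $j$ particles $v_i$ is at distance at least $2/5$ from every target. Hence $W^{(j)}\ge2/5$. ∎

### D.3 Proof of Proposition 6

Define $\mathcal E_q$ in the same way as $\mathcal E$, using $\|x-y\|^q$. Let $A_q=\int_0^\infty(1-\cos a)\,a^{-1-q}da$. The computation in Lemma 8 gives
$$\int_0^\infty S(a)\,a^{-1-q}\,da=A_q\,\mathbb E|\omega_1|^q\;\mathcal E_q. \tag{11}$$
In particular, $\sqrt{\mathcal E_q}$ obeys the triangle inequality.

**The case $q\le1$.** A partition of rate $t$ has $1-\kappa(x)\le\min\{1,t\|x\|\}\le(t\|x\|)^q$. The proof of Lemma 8 then bounds the density of $\lambda\|\xi\|$ by $12(t\sqrt d)^qa^{-1-q}$. Since $\mathbb E|\omega_1|^q\le d^{-q/2}$, identity (11) gives $\mathbb EZ\le12A_qt^q\mathcal E_q$.

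In Section A.4, choose $t$ so that $12A_q(200\cdot2^{k_0}t)^q\mathcal E_q=1/4$. Then (5) still holds, and the argument leading to (8) gives
$$W\le\frac{4\sqrt{k_0}}{2^{k_0}t}\le C_q\,\mathcal E_q^{1/q}.$$

**The case $q>1$.** We spread a net mass of $+1$ along one long segment and a net mass of $-1$ along a parallel one.

Let $N=\lfloor(n-1)/2\rfloor$, and let $H$ be the indicator function of
$$[1,\infty)\ \cup\ \bigcup_{i=1}^N\Big[\frac{i-1}N,\ \frac{i-1}N+\frac{2i-1}{2N^2}\Big).$$
Its derivative $\tau$ has $N+1$ atoms of mass $+1$ and $N$ atoms of mass $-1$. Let $U$ be the uniform measure on $[0,1]$, and let $g$ be $H$ minus the distribution function of $U$.

The function $g$ is supported in $[0,1]$, satisfies $|g|\le1$, and has integral zero on each interval $[(i-1)/N,i/N]$. Its primitive $\Gamma$ is thus supported in $[0,1]$ and satisfies $|\Gamma|\le1/N$. We have $\tau-U=g'=\Gamma''$. Apply (11) on the line, split the integral at $a=N$, and use Plancherel's identity:
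$$\mathcal E_q(\tau-U)\le C_q\big(N^{3-q}\|\Gamma\|_2^2+N^{1-q}\|g\|_2^2\big)\le2C_qN^{1-q}.$$

Stretch $[0,1]$ to $[0,R]$. Let $\rho$ consist of the stretched $\tau$ on the line $\{x_2=0\}$ and its negative on the line $\{x_2=1\}$. There are $2N+1$ particles of each kind. If $n$ is even, add one distant coinciding pair. The lower line has an excess $v$-particle, so $W\ge1$.

Let $\Delta$ be the difference of two independent uniform variables on $[0,1]$. If $\tau$ is replaced by $U$ on both lines, the energy becomes
$$2\,\mathbb E\big[(R^2\Delta^2+1)^{q/2}-|R\Delta|^q\big]\le qR^{q-2}\,\mathbb E|\Delta|^{q-2},$$
by concavity. The last expectation is finite because $q>1$. The triangle inequality now gives
$$\mathcal E_q(\rho)\le C_q'\big(R^qN^{1-q}+R^{q-2}\big).$$
Taking $R=N^{(q-1)/2}$ makes both terms equal to $N^{-(q-1)(2-q)/2}$. ∎
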